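\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Fn}{\mathcal F_n}

\title{\bf A Short Proof of Asymptotic Normality for Subsampled Calibration of Computer Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A computer model can be calibrated quickly by fitting it to a weighted Poisson subsample of the physical observations. The main theorem of Lv, Wang and Yu asserts that the resulting estimator is consistent and asymptotically normal. We give a short, self-contained proof. Only the values of the loss require a law of large numbers, because a second difference then controls the Hessian. One argument covers the full data, subsample, pilot and two-step estimators, together with the surrogate model. The printed statement needs corrections, as four examples show. We prove the corrected statement and identify the asymptotic law also in cases where it is not normal.
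\end{abstract}

\section{Introduction}

A computer model of a physical system typically has inputs that no experiment measures directly. Estimating them from physical observations is known as \emph{calibration}. The available approaches include Bayesian calibration \citep{KO}, $L_2$ calibration \citep{TW} and ordinary least squares (OLS) calibration \citep{WSL}.

When the number $n$ of observations is massive, even OLS is costly. Building on optimal subsampling for regression \citep{WZM,YWAZ}, \citet{LWY}, hereafter LWY, introduced the inverse probability weighted least squares (IPWLS) estimator, which uses about $r$ observations. Their Theorem~1 gives its rate and normal limit, and their Theorems~4 and~5 treat a two-step implementation. All references to LWY are to the arXiv version of November 2022.

The proof of LWY establishes separate limit statements for the weighted loss and for its first, second and third derivatives. It quotes the limit theorem for OLS, and it repeats the analysis of the derivatives for the two-step estimator. Among the closest general results, \citet{WZW} assume identically distributed data and a concave criterion, and \citet{WX} study a convex loss with the full data held fixed. A calibration loss need not be convex. Another route is to verify the model-based and design-based conditions of \citet{RS}, as \citet{SO} do for active inference.

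Our proof rests on an elementary fact: two uniformly close functions with bounded third derivatives have close Hessians. Uniform convergence of the loss is needed for consistency anyway, and it then yields the linearization as well. This fact is an interpolation inequality of the kind introduced by \citet{Landau}, and \citet[Theorem~7]{Miller} uses a qualitative version for generalized posteriors. The other tools are classical. They are consistency through uniform convergence \citep{Jennrich,Newey}, Lyapunov's bound for characteristic functions, and conditioning on the first of two sampling phases \citep{RS,CR}. Like LWY, we evaluate the subsample score at the OLS estimator. This note contributes the following.
\begin{itemize}
\item The limit arguments for the second and third derivatives are replaced by one deterministic inequality. The assumption that the design Hessian converges is no longer needed.
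\item The argument is made once. The OLS, pilot and two-step estimators are particular choices of the sampling probabilities, and no theorem on M-estimation is quoted.
\item The statement is corrected. Theorem~1 of LWY is false if read literally: its rate $o_p(r^{-1/2})$ must be $O_p(r^{-1/2})$, and its conclusions depend on conditions that it does not list. We make these explicit.
\end{itemize}

Section~\ref{sec:pre} fixes notation. Sections~\ref{sec:main} and~\ref{sec:two} state the results for the general and the two-step estimators. Section~\ref{sec:ex} gives the counterexamples, and Section~\ref{sec:disc} closes with a discussion. The proofs are in the Supplementary Material.

\section{Preliminaries}\label{sec:pre}

The physical observations are $y_i^p=\zeta(x_i)+e_i$, $i=1,\dots,n$. The design points $x_i\in\Omega\subset\mathbb R^d$ are fixed, or random and independent of the errors. The computer model is $y^s(x,\theta)$, with $\theta$ in a compact set $\Theta\subset\mathbb R^q$. As in LWY, it is replaced in computation by a surrogate $\hat y^s$ satisfying
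\[
\varepsilon_n:=\sup_{\Omega\times\Theta}|\hat y^s-y^s|=o_p(n^{-1/2}).
\]
Derivatives are taken in $\theta$, gradients are columns, and $\|\cdot\|$ is the Euclidean or operator norm. As usual, minimizers are assumed to exist and all quantities to be measurable.

Let $\delta(x,\theta)=\zeta(x)-y^s(x,\theta)$, let $\sigma^2$ be the error variance, and let $F$ be a distribution on $\Omega$. The target $\theta^*$ minimizes
\[
M(\theta)=\sigma^2+\int\delta^2(x,\theta)\,dF(x).
\]
Write $\ell_i(\theta)=[y_i^p-y^s(x_i,\theta)]^2$ and $\hat\ell_i(\theta)=[y_i^p-\hat y^s(x_i,\theta)]^2$. The OLS estimator $\hat\theta$ minimizes $l=n^{-1}\sum_i\hat\ell_i$. Its sandwich covariance is $\Sigma=n^{-1}J^{-1}VJ^{-1}$, where
\[
J=\nabla^2M(\theta^*),\qquad
V=4\int[\delta^2(x,\theta^*)+\sigma^2]\,\nabla y^s(x,\theta^*)\nabla y^s(x,\theta^*)^T\,dF(x).
\]
We also put $s_i=\nabla\ell_i(\theta^*)$ and $\bar s=n^{-1}\sum_i s_i$.

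\section{Subsampled Calibration}\label{sec:main}

\subsection{The IPWLS Estimator}

Let the $\sigma$-field $\Fn$ contain everything known before the subsample is drawn: the data, the surrogate, any pilot sample, and the probabilities $\pi_i\in(0,1]$. Given $\Fn$, draw independent $a_i\sim\mathrm{Bernoulli}(\pi_i)$. The IPWLS estimator $\tilde\theta$ minimizes
\[
l^*(\theta)=\sum_{i=1}^n w_i\hat\ell_i(\theta),\qquad w_i=\frac{a_i}{n\pi_i}.
\]
The nominal subsample size $r\le n$ is nonrandom; we do not need $\sum_i\pi_i$ to equal $r$ exactly. The choice $\pi_i\equiv1$, $r=n$ gives OLS. With $u_i=\nabla\hat\ell_i(\hat\theta)$, the matrices of LWY are
\begin{equation}\label{eq:tilde}
\tilde J=\nabla^2l(\hat\theta),\qquad
\tilde V=\frac1{n^2}\sum_{i=1}^n\frac{1-\pi_i}{\pi_i}u_iu_i^T,\qquad
\tilde\Sigma=\tilde J^{-1}\tilde V\tilde J^{-1}.
\end{equation}
We set $\tilde\Sigma=0$ when it is undefined. This event will have vanishing probability.

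\subsection{Asymptotic Results}

The assumptions are numbered as in LWY.
\begin{enumerate}[(H.1)]
\item The errors are i.i.d., with $\E e_i=0$ and $\E e_i^4<\infty$.
\item $M$ has the single minimizer $\theta^*$, which lies in the interior of $\Theta$.
\item For each $\theta$, $n^{-1}\sum_i\delta^2(x_i,\theta)=\int\delta^2(x,\theta)\,dF(x)+o_p(1)$. In addition, $n^{-1}\sum_i\nabla\delta^2(x_i,\theta^*)=O_p(n^{-1/2})$.
\item $J$ is positive definite.
\item $\delta$ is bounded on $\Omega\times\Theta$.
\item On a closed ball $\Theta_0\subset\Theta$ centered at $\theta^*$, both $y^s(x,\cdot)$ and $\hat y^s(x,\cdot)$ are $C^3$. Their derivatives of orders one to three are bounded on $\Omega\times\Theta_0$, by a constant and by an $O_p(1)$ variable respectively.
\item $y^s(x_i,\cdot)$ is $m(x_i)$-Lipschitz on $\Theta$, and $m(x_I)=O_p(1)$ for an independent index $I$ uniform on $\{1,\dots,n\}$.
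\item $\kappa:=r\max_i(n\pi_i)^{-1}=O_p(1)$.
\end{enumerate}

We have dropped the sixth moment, the uniformity in (H.3)(i), and conditions (H.3)(ii) and (H.6)(ii) of LWY. Two points that are tacit in their proofs are written out. First, (H.6) covers $\hat y^s$, whose derivatives appear in \eqref{eq:tilde} and to which LWY apply it. Second, the Lipschitz constants are bounded in probability. This is automatic for identically distributed $x_i$, and consistency can fail without it (Example~\ref{ex:lip}).

The covariance in the limit statement of LWY depends on $n$, so that statement needs a definition. We write $U_n\simeq U_n'$ if
\[
\E\exp(\ii\sqrt r\,t_n^TU_n)-\E\exp(\ii\sqrt r\,t_n^TU_n')\to0
\quad\text{for every bounded sequence }t_n\in\mathbb R^q.
\]
This covers both usual readings of $U_n\simeq N(0,B_n)$. If $rB_n\to B$, then $\sqrt r\,U_n\to N(0,B)$ in distribution. If $(rB_n)^{-1}$ is bounded, the choice $t_n=(rB_n)^{-1/2}t$ gives $B_n^{-1/2}U_n\to N(0,I_q)$.

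Three further conditions enter when the estimator is centered at $\theta^*$.
\begin{enumerate}[(C.1)]
\item $\gamma_n:=\sup_x\|\nabla\hat y^s(x,\theta^*)-\nabla y^s(x,\theta^*)\|=o_p(r^{-1/2})$.
\item Either $r/n\to0$, or the $x_i$ are i.i.d.\ with law $F$.
\item $r(\tilde\Sigma-\bar\Sigma)=o_p(1)$, where $\bar\Sigma=\bar\Sigma_n$ is nonrandom and positive semidefinite.
\end{enumerate}

\begin{thm}\label{thm:main}
Let (H.1)--(H.8) hold, and let $n,r\to\infty$.
\begin{enumerate}[(a)]
\item $\tilde\theta\to\theta^*$ in probability, $\tilde\theta-\hat\theta=O_p(r^{-1/2})$, and for every $\Fn$-measurable $t=O_p(1)$,
\begin{equation}\label{eq:cond}
\E\big[\exp\{\ii\sqrt r\,t^T(\tilde\theta-\hat\theta)\}\mid\Fn\big]=\exp(-r\,t^T\tilde\Sigma t/2)+o_p(1).
\end{equation}
Consequently, with $Z\sim N(0,I_q)$ independent of $\Fn$,
\begin{equation}\label{eq:mix}
\tilde\theta-\theta^*\simeq\hat\theta-\theta^*+\tilde\Sigma^{1/2}Z.
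\end{equation}
\item Under (C.1), $\|\tilde\theta-\theta^*\|=O_p(r^{-1/2})$.
\item Under (C.1)--(C.3),
\begin{equation}\label{eq:normal}
\tilde\theta-\theta^*\simeq N(0,\Sigma+\bar\Sigma).
\end{equation}
If (C.1) holds and $r/n\to0$, then (C.3) is also necessary for \eqref{eq:normal}.
\end{enumerate}
In (b) and (c), conditions (C.1) and (C.2) may be replaced by $\hat\theta-\theta^*\simeq N(0,\Sigma)$.
\end{thm}

The formula of LWY is \eqref{eq:normal} with $\bar\Sigma=\E\tilde\Sigma$. Under (C.3), this choice is valid whenever $r\tilde\Sigma$ is uniformly integrable. LWY take the OLS limit $\hat\theta-\theta^*\simeq N(0,\Sigma)$ as known, and (C.1) and (C.2) serve only to prove it. Condition (C.1) is implied by condition C2 of \citet{TW} and is trivial when $\hat y^s=y^s$. Relation \eqref{eq:mix} needs none of (C.1)--(C.3), so it also gives the law when \eqref{eq:normal} fails. The next lemma supplies the OLS limit and shows when the conditions are automatic.

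\begin{lem}\label{lem:ols}
Let (H.1)--(H.8) hold. Fixed design points count as independent below.
\begin{enumerate}[(i)]
\item $\gamma_n=o_p(n^{-1/3})$. Hence (C.1) holds whenever $r=O(n^{2/3})$.
\item Under (C.1), $\hat\theta-\theta^*=-J^{-1}\bar s+o_p(r^{-1/2})$, where $\bar s=O_p(n^{-1/2})$. If the $x_i$ are independent, $\bar s\simeq N(\E\bar s,\Var\,\bar s)$. Under (C.1) and (C.2), $\hat\theta-\theta^*\simeq N(0,\Sigma)$.
\item If the $x_i$ are independent and the $\pi_i$ are nonrandom, (C.3) holds for some $\bar\Sigma$.
\end{enumerate}
\end{lem}

\section{Two-step Implementation}\label{sec:two}

\subsection{The Algorithm}

The algorithm of LWY first draws a pilot sample $S_0$ with probabilities $r_0/n$. Let $\tilde\theta_0$ minimize the average of $\hat\ell_i$ over $S_0$, and let $\tilde J_0$ be the Hessian of this average at $\tilde\theta_0$. Put $A_0=\tilde J_0^{-1}$ for their mV criterion and $A_0=I_q$ for their mVc criterion. For a fixed $\rho\in(0,1)$, the two-step estimator $\breve\theta$ is the IPWLS estimator with
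\begin{equation}\label{eq:pi}
\pi_i=\min\Big\{1,\frac rn\Big[\rho+(1-\rho)\frac{\|v_i\|}{\Psi}\Big]\Big\},\qquad
v_i=A_0\nabla\hat\ell_i(\tilde\theta_0),\qquad
\Psi=\frac1{|S_0|}\sum_{j\in S_0}\|v_j\|.
\end{equation}
If this is undefined, any probabilities in $[\rho r/n,1]$ may be used. The \emph{ideal} probabilities are given by \eqref{eq:pi} with $S_0=\{1,\dots,n\}$. Let $\breve\Sigma$ be the matrix $\tilde\Sigma$ computed from them, as in Theorem~5 of LWY.

\subsection{Asymptotic Results}

Let $A=J^{-1}$ for mV and $A=I_q$ for mVc, and put
\[
\psi_n=\frac1n\sum_{i=1}^n\E\|As_i\|,\qquad
\phi(z)=\max\Big\{0,\frac1{\rho+(1-\rho)z}-\frac rn\Big\}.
\]

\begin{thm}\label{thm:two}
Let (H.1)--(H.7) hold, let the $x_i$ be fixed or independent, and let $n,r\to\infty$. Then $\breve\theta\to\theta^*$ in probability. If also $r_0\to\infty$, Theorem~\ref{thm:main} holds with $(\breve\theta,\breve\Sigma)$ in place of $(\tilde\theta,\tilde\Sigma)$. Moreover, (C.3) holds automatically with $\bar\Sigma=J^{-1}\bar VJ^{-1}$, where, with $0/0=0$,
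\[
\bar V=\frac1{nr}\sum_{i=1}^n\E\big[\phi(\|As_i\|/\psi_n)\,s_is_i^T\big].
\]
\end{thm}

The condition $r_0=o(r^{1/2})$ of LWY is not needed. Here, as in their proof, the pilot enters the final loss only through the probabilities.

\section{Examples}\label{sec:ex}

Every example below satisfies the assumptions as printed in LWY. Unless stated otherwise, $\Omega=\Theta=[-1,1]$, $F$ is uniform on $\{-1,1\}$, $n$ is even, $x_i=(-1)^i$, $\hat y^s=y^s=\theta$, and the $e_i$ are independent fair signs. For $\zeta(x)=0$ or $\zeta(x)=x$, we then have $\theta^*=0$, $J=2$, $\hat\theta=\bar e:=n^{-1}\sum_ie_i$, and $\tilde\Sigma=n^{-2}\sum_i(\pi_i^{-1}-1)(y_i^p-\bar e)^2$.

\begin{example}[The rate and (C.3)]
Let $\zeta=0$ and $r=o(n)$. With $\pi_i=r/n$, \eqref{eq:mix} gives $\sqrt r\,\tilde\theta\to N(0,1)$. So the error is not $o_p(r^{-1/2})$.

Now keep these probabilities if $e_1=1$. Otherwise, use $r/(2n)$ on half of the points and $3r/(2n)$ on the rest. The limit is the equal mixture of $N(0,1)$ and $N(0,4/3)$, which is not normal.

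Finally, alter the uniform probabilities only on the event that $e_i=(-1)^i$ for all $i$, by moving mass from $\pi_1$ to $\pi_2$ until $\pi_1=4^{-n}$. The limit is still $N(0,1)$, but $\E(r\tilde\Sigma)\to\infty$. Thus $\bar\Sigma$ cannot always be taken to be $\E\tilde\Sigma$.
\end{example}

\begin{example}[Condition (C.2)]
Let $\zeta(x)=x$ and $\pi_i=1/2$. Then $\sqrt n\,\hat\theta\to N(0,1)$ and $n\tilde\Sigma\to2$, so $\sqrt n\,\tilde\theta\to N(0,3)$. However, $n(\Sigma+\E\tilde\Sigma)\to4$.
\end{example}

\begin{example}[Condition (C.1)]
Let $\zeta(x)=x$, $\pi_i=r/n$ and $r/n^{2/3}\to\infty$. Choose $c=c_n$ with $r^{-1/4}\ll c\ll n^{-1/6}$, and let $\hat y^s=\theta+xc^3\sin(\theta/c)$. Then $\varepsilon_n=o(n^{-1/2})$ and (H.6) holds, but $\nabla l(0)=-2c^2+O_p(n^{-1/2})$. By \eqref{eq:ols} below, $\hat\theta=c^2(1+o_p(1))$, and so $\sqrt r\,\tilde\theta\to\infty$ in probability. The range $r=O(n^{2/3})$ in Lemma~\ref{lem:ols} is therefore sharp.
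\end{example}

\begin{example}[The Lipschitz constants]\label{ex:lip}
Let $\zeta=0$, $\pi_i=1$ and $\Theta=[-1,1]\cup[2,3]$. Let $F$ be uniform on $\Omega$, and let $x_1,x_2,\dots$ be distinct. Keep $y^s=\theta$ for $\theta\in[-1,1]$. For $\theta\in[2,3]$, let $y^s$ equal $\cos(2\pi10^k\theta)$ at $x_{2k-1}$, $\sin(2\pi10^k\theta)$ at $x_{2k}$, and $2^{-1/2}$ elsewhere. The decimal digits of $\theta$ can be chosen so that each angle $2\pi10^k\theta$ is within $\pi/5$ of the direction of $(e_{2k-1},e_{2k})$. Then $l(\theta)\le3/2-\sqrt2\cos(\pi/5)<1/2$, whereas $l\ge1-\bar e^2$ on $[-1,1]$. The estimator is inconsistent.
\end{example}

\section{Discussion}\label{sec:disc}

The linearization of the IPWLS estimator follows from convergence of the values of its loss and a crude bound on the third derivatives. Neither is affected by how the probabilities were chosen, which is why one argument serves all four estimators. We have not revisited the formulas of LWY for the optimal probabilities, or their auxiliary Lemmas~3.1 and~4.1 in the case where (H.3) fails.

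\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\appendix
\section{Proofs}

Write $\E_*$ and $\Var_*$ for moments given $\Fn$, and $C$ for constants. Put $b_i=1+|e_i|$, so that $n^{-1}\sum_ib_i^4=O_p(1)$. By (H.5) and (H.6), the first three derivatives of $\hat\ell_i$ are bounded on $\Theta_0$ by $Kb_i$, with one $K=O_p(1)$ for all $i$. Since $\E_*|a_i-\pi_i|^k\le\pi_i$ for $k\ge2$,
\begin{equation}\label{eq:w}
\E_*w_i=\frac1n,\qquad \E_*\Big|w_i-\frac1n\Big|^k\le\frac1n\Big(\frac\kappa r\Big)^{k-1},\quad k=2,3.
\end{equation}
In particular, $W=\sum_iw_ib_i\ge0$ has mean $\E b_1$, so $W=O_p(1)$.

We also use Lyapunov's bound: for independent centered $\xi_i$,
\begin{equation}\label{eq:lyap}
\Big|\E\exp\Big(\ii\sum_i\xi_i\Big)-\exp\Big(-\frac12\sum_i\E\xi_i^2\Big)\Big|\le\sum_i\E|\xi_i|^3.
\end{equation}
To see it, let $N_i\sim N(0,\E\xi_i^2)$. Taylor's formula gives $|\E e^{\ii\xi_i}-\E e^{\ii N_i}|\le(\E|\xi_i|^3+\E|N_i|^3)/6\le\E|\xi_i|^3$. Two products of numbers in the unit disc differ by at most the sum of the differences of their factors.

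\subsection{Proof of Theorem \ref{thm:main}(a)}

\paragraph{First, the values of the loss converge.}
Let $L=\sum_iw_i\ell_i$ and fix $\theta$. Since $\ell_i\le Cb_i^2$, \eqref{eq:w} gives $\Var_*L(\theta)=O_p(r^{-1})$. By (H.3) and Chebyshev's inequality,
\[
\E_*L(\theta)=\frac1n\sum_i[\delta(x_i,\theta)+e_i]^2=M(\theta)+o_p(1).
\]
Hence $L(\theta)\to M(\theta)$ in probability. By (H.5) and (H.7), $|\ell_i(\theta)-\ell_i(\theta')|\le Cb_i\min\{1,hm(x_i)\}$ whenever $\|\theta-\theta'\|\le h$. Therefore
\[
\limsup_n\,\E\sup_{\|\theta-\theta'\|\le h}|L(\theta)-L(\theta')|
\le C\limsup_n\,\E\min\{1,hm(x_I)\}\longrightarrow0\quad\text{as }h\to0.
\]
By Fatou's lemma, the same quantity bounds the modulus of continuity of $M$. A finite $h$-net of $\Theta$ now gives $\sup_\Theta|L-M|=o_p(1)$. Since $|l^*-L|\le C(\varepsilon_n+\varepsilon_n^2)W$,
\[
\Delta:=\sup_\Theta|l^*-M|=o_p(1).
\]
We have $M(\tilde\theta)\le M(\theta^*)+2\Delta$, and $M$ is continuous on a compact set with a unique minimizer. Thus $\tilde\theta\to\theta^*$ in probability.

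\paragraph{Next, the values control the Hessian.}
Let $D=l^*-M$. The Hessians of $l^*$ and $D$ are $\Lambda$-Lipschitz on $\Theta_0$, with $\Lambda=C(1+KW)=O_p(1)$. For a unit vector $v$ and $h$ at most the radius of $\Theta_0$, Taylor's formula gives
\[
h^2\,|v^T\nabla^2D(\theta^*)v|
\le|D(\theta^*+hv)-2D(\theta^*)+D(\theta^*-hv)|+\Lambda h^3
\le4\Delta+\Lambda h^3.
\]
Take $h=\Delta^{1/3}$, or let $h\to0$ if $\Delta=0$. With probability tending to one,
\begin{equation}\label{eq:hess}
\|\nabla^2l^*(\theta)-J\|\le(4+\Lambda)\Delta^{1/3}+\Lambda\|\theta-\theta^*\|
\quad\text{for all }\theta\in\Theta_0,
\end{equation}
and $\nabla l^*(\tilde\theta)=0$. Let $\theta_n$ be any random sequence tending to $\theta^*$ in probability. Integrating the Hessian from $\theta_n$ to $\tilde\theta$ gives
\begin{equation}\label{eq:lin}
\tilde\theta-\theta_n=-\{J^{-1}+o_p(1)\}\nabla l^*(\theta_n).
\end{equation}
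All of this applies to $\pi_i\equiv1$. Hence $\hat\theta$ is consistent, and
\begin{equation}\label{eq:ols}
\tilde J=J+o_p(1),\qquad \hat\theta-\theta^*=-\{J^{-1}+o_p(1)\}\nabla l(\theta^*).
\end{equation}

\paragraph{Third, the score is conditionally normal.}
Set $u_i=0$ on the $\Fn$-event, of vanishing probability, that $\hat\theta$ is not interior to $\Theta_0$. Then $\sum_iu_i=0$ always, and off this event $\nabla l^*(\hat\theta)$ equals
\[
T=\sum_i(w_i-1/n)u_i.
\]
Given $\Fn$, the terms are independent and centered, and $\Var_*T=\tilde V=O_p(r^{-1})$ by \eqref{eq:w}. So \eqref{eq:lin} with $\theta_n=\hat\theta$ gives
\[
\sqrt r(\tilde\theta-\hat\theta)=-\sqrt r\,J^{-1}T+o_p(1)=O_p(1).
\]
Apply \eqref{eq:lyap} conditionally to $\xi_i=-\sqrt r(w_i-1/n)\,t^TJ^{-1}u_i$. By \eqref{eq:ols} and \eqref{eq:w},
\[
\sum_i\E_*\xi_i^2=r\,t^T\tilde\Sigma t+o_p(1),\qquad
\sum_i\E_*|\xi_i|^3\le\frac{\kappa^2}{\sqrt r}\cdot\frac1n\sum_i|t^TJ^{-1}u_i|^3=o_p(1).
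\]
This proves \eqref{eq:cond}, because a remainder $R=o_p(1)$ in the exponent satisfies $\E|e^{\ii R}-1|\to0$. Multiplying \eqref{eq:cond} by $\exp\{\ii\sqrt r\,t^T(\hat\theta-\theta^*)\}$ and taking expectations gives \eqref{eq:mix}, by bounded convergence. \qed

\subsection{Proof of Lemma \ref{lem:ols}}

(i) A central first difference of $\hat y^s-y^s$ with step $h$ gives $\gamma_n\le\varepsilon_n/h+O_p(1)h^2$. Take $h=\varepsilon_n^{1/3}$; the case $\varepsilon_n=0$ is trivial.

(ii) By (H.5) and (H.6), uniformly in $i$ and $\theta\in\Theta_0$,
\begin{equation}\label{eq:score}
\|\nabla\hat\ell_i(\theta)-s_i\|\le O_p(1)\,b_i\,(\varepsilon_n+\gamma_n+\|\theta-\theta^*\|).
\end{equation}
Under (C.1) this gives $\nabla l(\theta^*)=\bar s+o_p(r^{-1/2})$. Since $s_i=\nabla\delta^2(x_i,\theta^*)-2e_i\nabla y^s(x_i,\theta^*)$, (H.3) and Chebyshev's inequality give $\bar s=O_p(n^{-1/2})$. The expansion now follows from \eqref{eq:ols}.

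For independent $x_i$, apply \eqref{eq:lyap} to $\xi_i=\sqrt r\,t_n^T(s_i-\E s_i)/n$. The bound is $O(r^{3/2}/n^2)=o(1)$, so $\bar s\simeq N(\E\bar s,\Var\,\bar s)$. If the $x_i$ are i.i.d.\ with law $F$, then $\E\bar s=\nabla M(\theta^*)=0$ and $\Var\,\bar s=V/n$. If instead $r/n\to0$, both $\sqrt r(\hat\theta-\theta^*)$ and $r\Sigma$ tend to zero. In either case $\hat\theta-\theta^*\simeq N(0,\Sigma)$.

(iii) Here $r\tilde V=n^{-1}\sum_ic_iu_iu_i^T$ with bounded nonrandom $c_i$. By (i) and \eqref{eq:score}, replacing $u_i$ by $s_i$ costs $o_p(1)$. The new sum is within $o_p(1)$ of its mean by Chebyshev's inequality, and $\tilde J=J+o_p(1)$. \qed

\subsection{Proof of Theorem \ref{thm:main}(b) and (c)}

Part (b) follows from (a) and $\hat\theta-\theta^*=O_p(r^{-1/2})$. The latter holds by Lemma~\ref{lem:ols}(ii). It also follows from $\hat\theta-\theta^*\simeq N(0,\Sigma)$, because $r\Sigma$ is bounded.

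For (c), the right side of \eqref{eq:mix}, multiplied by $\sqrt r$, has characteristic function
\[
\E\big[\exp\{\ii\sqrt r\,t^T(\hat\theta-\theta^*)\}\,Y\big],\qquad Y=\exp(-r\,t^T\tilde\Sigma t/2).
\]
Under (C.3), $Y$ may be replaced by the constant $y=\exp(-r\,t^T\bar\Sigma t/2)$ at a cost of $o(1)$. Then $\hat\theta-\theta^*\simeq N(0,\Sigma)$ gives \eqref{eq:normal}.

Conversely, let $r/n\to0$, so that $\sqrt r(\hat\theta-\theta^*)=o_p(1)$ and $r\Sigma\to0$. Relation \eqref{eq:normal} at $t$ and $\sqrt2\,t$ gives $\E Y-y\to0$ and $\E Y^2-y^2\to0$. Hence $\E(Y-y)^2\to0$. Since $1/Y=O_p(1)$, we get $\log(y/Y)=o_p(1)$ for every $t$, which is (C.3). \qed

\subsection{Proof of Theorem \ref{thm:two}}

The probabilities \eqref{eq:pi} are $\Fn$-measurable and have $\kappa\le1/\rho$. So Theorem~\ref{thm:main} applies to $\breve\theta$, and consistency follows. Let $r_0\to\infty$. It remains to show that $r(\tilde V-\bar V)=o_p(1)$. The case $r_0=n$ of this claim covers the ideal probabilities, so $r\tilde\Sigma$, $r\breve\Sigma$ and $r\bar\Sigma$ will differ by $o_p(1)$. By passing to subsequences, we may assume that the bounded sequence $\psi_n$ has a limit $\psi$.

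Suppose $\psi=0$. The Cauchy--Schwarz inequality gives $n^{-1}\sum_i\E\|s_i\|^2\le C\psi_n^{1/2}\to0$. By \eqref{eq:score} and the bounds $\kappa,\phi\le1/\rho$, both $r\tilde V$ and $r\bar V$ tend to zero.

Suppose $\psi>0$. The pilot is an IPWLS fit with $\pi_i=r_0/n$, and $|S_0|/r_0\to1$ in probability. So $\tilde\theta_0$ is consistent, and $A_0=A+o_p(1)$ by \eqref{eq:hess}. By \eqref{eq:score}, both $\|u_i-s_i\|$ and $\|v_i-As_i\|$ are at most $o_p(1)b_i$, uniformly in $i$. The sum $r_0^{-1}\sum_{i\in S_0}\|As_i\|$ has mean $\psi_n$ and variance $O(r_0^{-1})$, and $r_0^{-1}\sum_{i\in S_0}b_i=O_p(1)$. Hence $\Psi=\psi_n+o_p(1)$. On $[0,\infty)$, $\phi$ is bounded by $\rho^{-1}$ and is $\rho^{-2}$-Lipschitz. Therefore
\[
r\tilde V=\frac1n\sum_i\phi\Big(\frac{\|v_i\|}\Psi\Big)u_iu_i^T
=\frac1n\sum_i\phi\Big(\frac{\|As_i\|}{\psi_n}\Big)s_is_i^T+o_p(1)\,\frac1n\sum_ib_i^3.
\]
The first sum on the right has mean $r\bar V$, and its terms are independent and bounded by $Cb_i^2$. Chebyshev's inequality completes the proof. \qed

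\end{document}
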